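# M-PROBES: Four Eigenvalue Ratios Govern Single-Shot Differentially Private OLS

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-shot mechanism for private ordinary least squares (OLS) embeds each record, sums the embeddings, and adds data-independent noise once. PROBES is such a mechanism. On $n$ records whose feature covariance has eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, its prediction error scales as $1/(\lambda_p n\varepsilon)$. We determine how much of this dependence on conditioning is forced by the single shot. The governing quantity is

$$\Gamma=\prod_{j=1}^{\min(4,\,p-1)}\left(\frac{\lambda_j}{\lambda_p}\right)^{1/4}.$$

We construct M-PROBES, a multiscale simplex embedding released with one Laplace vector. On data of bounded leverage it has error $\Gamma/(n\varepsilon)$, up to a polynomial in $p$ and a logarithm, without knowing the spectrum. Conversely, for every spectrum, no embedding, noise law and post-processing can improve on this rate, even under approximate privacy. For fixed $p$ and $\lambda_p\ge\kappa$, the single-shot sample complexity is therefore $\widetilde\Theta(\kappa^{-\min(p-1,4)/4}/\varepsilon)$. For polynomial regression of degree $d$, the same law holds with $4d$ ratios.

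## 1 Introduction

Releasing one noisy sum is among the simplest ways to support private regression. The sum can be accumulated in one pass, merged across sites, and published before any model is fitted. Harini S and Tandon [1] develop this approach in PROBES. They map each record to a simplex with Bernstein polynomials and recover the normal equations from one Laplace release.

**Why conditioning matters.** The noise in PROBES is calibrated to the whole unit cube, whereas OLS needs the variance of the data in its thinnest direction. Accordingly, the guarantees in [1, Appendix D] start only when $n\varepsilon$ exceeds the reciprocal of the smallest eigenvalue. Nearly collinear features are expensive even when there are only two of them. An interactive analyst would locate the thin direction and rescale it, but a single-shot embedding is fixed in advance. We ask:

> *How accurately can one noisy sum, chosen before seeing the data, solve an ill-conditioned regression?*

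**The subdivision insight.** Cut the domain into cubes of side $h$ and apply a simplex embedding in the local coordinates of each cube. A record lies in one cube, so the sensitivity remains $1$. Each cube contributes noise of order $h^2/\varepsilon$ to a second moment, and only cubes near the data need to be read.

Suppose the data extend beyond $h$ in $j$ directions. Halving $h$ divides the noise per cube by $4$ and multiplies the number of cubes by $2^j$. The total noise changes by $2^{j/2-2}$, so refinement helps until $j=4$, or until $h$ reaches the smallest width of the data. This calculation produces $\Gamma$. We prove that the rate is attainable when the relevant cubes are unknown, and that it cannot be beaten.

**Scope.** Privacy holds for all datasets. Accuracy assumes bounded leverage, an affine-invariant condition that places no restriction on conditioning. The results are theoretical, and the polynomial factor in $p$ is not optimised.

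The paper makes three contributions.

1. **The M-PROBES mechanism (§5).** One pure $\varepsilon$-DP Laplace release attains error $\widetilde O(\Gamma/(n\varepsilon))$ for all spectra simultaneously. The logarithm in the error disappears if the eigenvalues are known up to a factor of two.
2. **A matching lower bound (§6).** For each spectrum, every single-shot mechanism has error $\Omega(\min\{1,\Gamma/(n\varepsilon)\})$, with an absolute constant.
3. **Polynomial regression (§7).** At degree $d$, the optimal error is governed by the first $4d$ eigenvalue ratios.

**Roadmap.** Earlier work and definitions are in §2 and §3, and §4 states two geometric lemmas. The results follow in §5–§7, and §8 concludes. Appendices A–D give the proofs.

## 2 Related Work

**Sufficient-statistic perturbation** solves noisy normal equations [3, 4]. Simplex and Bernstein representations reduce its noise under add/remove adjacency [1, 5, 6]. The matrix mechanism [7] and the $K$-norm mechanism [8] optimise the embedding and the noise law for a given workload. Our lower bound allows both to be arbitrary, and does not require the decoder to estimate the Gram matrix.

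Polynomial dependence on conditioning can be avoided outside the single-shot model. Kamath et al. [9] use **recursive private preconditioning**. Brown et al. [10] add data-dependent noise and obtain error independent of the condition number, assuming bounded leverage and residuals. We use their leverage condition. Chen et al. [11] study how the covariate distribution controls the complexity of private regression. We are not aware of an earlier characterisation of single-shot error in terms of the spectrum.

M-PROBES uses several known ideas. **Spatial decompositions** are standard in privacy [12], BinAgg applies binning to regression [13], and randomly shifted grids are classical [14]. Decoding independent sketches along a decreasing sequence of ridge parameters follows Kapralov et al. [15]. What determines our rate is the use of local second moments at a mesh set by the fifth eigenvalue.

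Our **lower bound** uses a hybrid argument of the kind developed by Cheu and Ullman [16], based on the bounded-test-function norm of Duchi et al. [17]. Dagan and Feldman [18] use random pairs of distributions against non-interactive protocols, and Diakonikolas et al. [19] match moments along a hidden direction. Lemma 4.2 is a form of the classical $L^2$ smoothing estimate for the Radon transform [20].

## 3 Preliminaries

### 3.1 Notation

A dataset $D$ consists of $n$ records $(x_i,y_i)\in[0,1]^p\times[0,1]$. We write $z=(1,x)$, index the intercept by $0$, and put $I_0=\operatorname{diag}(0,1,\dots,1)$. The features have empirical mean $\mu$ and covariance $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. Unmarked norms are Euclidean or operator norms. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

Set $k=\min(4,p-1)$. For a positive definite matrix $S$ with eigenvalues $s_1\ge\dots\ge s_p$, or for that list itself, define

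$$\Gamma(S)=\prod_{j\le k}(s_j/s_p)^{1/4}.$$

### 3.2 Differential Privacy and Single-Shot Releases

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$ for every event $E$ and all $D,D'$ that differ by adding or removing one record. Pure DP is the case $\delta=0$. If $\|\phi(r)\|_1\le1$ for every record $r$, then adding independent $\mathrm{Lap}(1/\varepsilon)$ coordinates to $\sum_{r\in D}\phi(r)$ is $\varepsilon$-DP [2].

**Definition 3.1 (Single-shot mechanism).** A single-shot mechanism releases

$$\mathcal M(D)=\Bigl(\omega,\ \sum_{r\in D}\phi_\omega(r)+Z\Bigr).$$

Here $\phi_\omega$ is a measurable map into a Euclidean space of any dimension, and the joint law of the public seed $\omega$ and the noise $Z$ does not depend on $D$. Privacy is required of this release. A *decoder* is any, possibly randomised, function of it.

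This definition includes PROBES, S-PROBES, the joint Laplace and Gaussian baselines of [1], and all matrix and $K$-norm mechanisms.

### 3.3 OLS Sufficient Statistics and Conditioning

Let $G=\sum_i z_iz_i^\top$, $b=\sum_i z_iy_i$ and $\bar G=G/n$. The OLS solution is $\theta=G^{-1}b=(\beta_0,\beta)$. The prediction error of an estimate is

$$\operatorname{err}(\hat\theta)=\|\bar G^{1/2}(\hat\theta-\theta)\|\ \ge\ \sqrt{\lambda_p}\,\|\hat\beta-\beta\|. \tag{1}$$

Its square is the excess mean squared error over OLS.

**Definition 3.2 (Spectral class).** A dataset has *leverage at most $L$* if $z_i^\top\bar G^{-1}z_i\le L$ for all $i$. For $\Lambda_1\ge\dots\ge\Lambda_p>0$, the class $\mathcal D_n(\Lambda,L)$ consists of the datasets of size $n$ with leverage at most $L$ and $\Lambda_j/2\le\lambda_j\le2\Lambda_j$ for all $j$.

The average of $z_i^\top\bar G^{-1}z_i$ is always $p+1$. The class leaves the mean and the eigenvectors unspecified.

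A positive definite matrix $M$ with $M_{00}=1$ has the form $\left(\begin{smallmatrix}1&\mu_M^\top\\ \mu_M&S+\mu_M\mu_M^\top\end{smallmatrix}\right)$. Its Schur complement $S$ satisfies

$$
\begin{aligned}
(t,x)^\top M^{-1}(t,x)&=t^2+(x-t\mu_M)^\top S^{-1}(x-t\mu_M),\\
w^\top Sw&=\min_{w_0}\,(w_0,w)^\top M(w_0,w).
\end{aligned}\tag{2}
$$

In particular, Schur complements preserve the semidefinite order. The Schur complement of $\bar G+\tau I_0$ is $\Sigma+\tau I$.

## 4 Geometric Foundations

The first lemma counts the cubes that a decoder must read. The random shift avoids a factor exponential in $p$.

**Lemma 4.1 (Cube count).** Shift a grid of cubes of side $h$ by a uniform vector in $[0,h)^p$. The expected number of cubes meeting a fixed ellipsoid with semi-axes $a_1,\dots,a_p$ is at most $\prod_{j=1}^p(1+2\sqrt p\,a_j/h)$.

The second shows that a function fixed in advance can barely detect a small displacement from a random hyperplane.

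**Lemma 4.2 (Hyperplane smoothing).** Let $d\ge1$ and $0\le\ell\le4d$ be integers. Let $\nu_0,\nu_1$ be probability measures on $[-1,1]$ with equal moments through order $2d-1$. Let $u$ be uniform on $\prod_{j\le\ell}[-\sigma_j,\sigma_j]$, and let $(a_0,a)$ be uniform on $[-\frac1{10d},\frac1{10d}]^{1+\ell}$. Suppose that $F:\mathbb R^\ell\times\mathbb R\to[-1,1]$ is measurable and vanishes when its last argument lies outside $[-\frac12,\frac12]$. Then, for every $\sigma>0$,

$$\mathbb E_{a_0,a}\left|\mathbb E_u\int F(u,\,a_0+a^\top u+\sigma t)\,(\nu_1-\nu_0)(dt)\right|^2\le20d\,(5\pi d)^\ell\prod_{j\le\ell}\frac{\sigma}{\sigma_j}.$$

Both lemmas are proved in Appendix A.

## 5 The M-PROBES Mechanism

The public parameters are $\varepsilon$, a leverage bound $L\ge p+1$, and an eigenvalue bound $0<\kappa\le1$.

**Base embedding.** Fix a map $\psi$ from $[0,1]^{p+1}$ to a simplex such that $(1,u)(1,u)^\top$ and $(1,u)y$ are linear functions of $\psi(u,y)$. Let $v^2$ bound the variance of each recovered entry under independent $\mathrm{Lap}(1)$ noise.

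The Bernstein tensor of [1] has $v^2=4\cdot3^p$. Alternatively, let $q$ list the $K=(p+1)(p+4)/2$ distinct entries. Then $\psi=(q,\mathbf 1-q)/K$ has $v=\sqrt2K=O(p^2)$.

**Record embedding.** A *layer* of scale $\tau$ and weight $\gamma$ uses a randomly shifted grid of side

$$h=6p^{3/2}\sqrt{L\tau}.$$

It has one block of coordinates for each cube $Q=c_Q+[0,h)^p$ meeting $[0,1]^p$. A record with $x\in Q$ contributes $\gamma\,\psi((x-c_Q)/h,\,y)$ to that block and zero to the others.

Put $J=\lceil\log_2(2p/\kappa)\rceil$ and $\tau_j=2p\,2^{-j}$. A *stack* contains one layer at each scale $\tau_0,\dots,\tau_J$. M-PROBES concatenates stacks $0,\dots,J$, with independent public shifts for all layers. Layers in the last stack have weight $1/(2(J+1))$, and all other layers have weight $1/(2J(J+1))$.

**Unit sensitivity.** The weights sum to $1$, so each record is mapped to a simplex. We add independent $\mathrm{Lap}(1/\varepsilon)$ noise to every coordinate of the summed embedding. This is a single-shot $\varepsilon$-DP release.

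**Recovering sufficient statistics.** Define the linear map $U_Q(t,u)=(t,\,tc_Q+hu)$. Divide block $Q$ by $\gamma$ and apply the base recovery, obtaining local statistics $(\hat G_Q,\hat b_Q)$. For positive definite $M$ with $M_{00}=1$, let

$$\mathcal E(M)=\{x:z^\top M^{-1}z\le2L\}.$$

To *read a layer with $M$* is to compute

$$\hat G=\sum_{Q\cap\mathcal E(M)\ne\emptyset}U_Q\hat G_QU_Q^\top,\qquad \hat b=\sum_{Q\cap\mathcal E(M)\ne\emptyset}U_Q\hat b_Q. \tag{3}$$

**Variance of estimation error.** We measure the error of a reading by

$$\Xi^2=\|M^{-1/2}(\hat G-G)M^{-1/2}\|_F^2+\|M^{-1/2}(\hat b-b)\|^2.$$

**Lemma 5.1 (One reading).** Fix $M$ such that $\mathcal E(M)$ contains every $x_i$. Suppose its Schur complement $S$ has $\tau/8\le s_{k+1}\le4\tau$. Reading a layer of scale $\tau$ and weight $\gamma$ gives

$$(\mathbb E\,\Xi^2)^{1/2}\le\frac{Cp^5Lv}{\gamma\varepsilon}\,\Gamma(S),$$

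where the expectation is over the shift and the noise.

**Finding the ellipsoid.** The decoder tracks the ridge matrices $\bar G+\tau_tI_0$ as $\tau_t$ decreases. Each step uses a new stack of the same release, so the data are never consulted again.

> **Algorithm 1: M-PROBES decoding**
>
> 1. Set $M_0=\operatorname{diag}(1,\tau_0,\dots,\tau_0)$.
> 2. For $t=0,\dots,J$:
>    - Let $s_{k+1}$ be the $(k+1)$-th largest eigenvalue of the Schur complement of $M_t$. Choose the largest $j\le J$ with $s_{k+1}\le4\tau_j$.
>    - Read layer $j$ of stack $t$ with $M_t$, obtaining $(\hat G,\hat b)$.
>    - If $t<J$, set $M_{t+1}=\hat G/\hat G_{00}+\tau_{t+1}I_0$.
> 3. Return $\hat\theta=\hat G^{-1}\hat b$. If any step is undefined, return $0$.

**Theorem 5.2 (Upper bound).** Let $A=Cp^5Lv$ and $0<\alpha<1$. Suppose that $D$ has leverage at most $L$, that $\lambda_p\ge\kappa$, and that $n\varepsilon\ge AJ^{5/2}\Gamma(\Sigma)/\sqrt\alpha$. With probability at least $1-\alpha$,

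$$\operatorname{err}(\hat\theta)\le\frac{AJ}{\sqrt\alpha}\cdot\frac{\Gamma(\Sigma)}{n\varepsilon}. \tag{4}$$

If $D\in\mathcal D_n(\Lambda,L)$ for a public $\Lambda$, take $\kappa=\Lambda_p/2$ and replace the last stack by one layer of scale $2\Lambda_{k+1}$ and weight $1/2$. Then (4) holds without the factor $J$.

Appendix B proves both statements. With the second base embedding above, $A=O(p^7L)$.

## 6 Optimality Among Single-Shot Releases

### 6.1 The Lower Bound

We first reduce arbitrary embeddings and noise laws to bounded functions of one record.

**Lemma 6.1 (Reduction to one record).** Let $V$ be a random parameter that determines a dataset $B_V$ and two record distributions $P^0_V,P^1_V$. Suppose that every measurable $F:[0,1]^{p+1}\to[-1,1]$ satisfies

$$\mathbb E_V\bigl|\mathbb E_{P_V^1}F-\mathbb E_{P_V^0}F\bigr|\le\eta.$$

Form $D^i$ by adding $m$ independent draws from $P^i_V$ to $B_V$. Every single-shot $(\varepsilon,\delta)$-DP mechanism with $\varepsilon\le1$ satisfies

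$$\operatorname{TV}\bigl(\mathcal M(D^0),\mathcal M(D^1)\bigr)\le m(\varepsilon\eta+2\delta).$$

We apply this to data in a thin slab around a random hyperplane, with a response that is linear across the slab. Moving $m$ records from the hyperplane to the two faces of the slab attenuates the fitted slope by a fraction of order $m/n$. The displacement has mean zero, so Lemma 4.2 hides it until $m$ is of order $\Gamma/\varepsilon$.

**Theorem 6.2 (Lower bound for every spectrum).** Let $\Lambda_1\le1/16$, $L\ge2(p+1)$, $n\ge100p$, $0<\varepsilon\le1$ and $\delta\le1/n$. Consider any single-shot $(\varepsilon,\delta)$-DP mechanism and any decoder, both allowed to depend on these parameters. There is a dataset in $\mathcal D_n(\Lambda,L)$ on which, with probability at least $1/6$,

$$\operatorname{err}(\hat\theta)\ \ge\ \sqrt{\lambda_p}\,|\hat\beta_p-\beta_p|\ \ge\ c\min\left\{1,\frac{\Gamma(\Lambda)}{n\varepsilon}\right\}.$$

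A better decoder alone would not bring PROBES to this rate.

**Proposition 6.3 (The undivided embedding).** For the PROBES release of [1] and $n\ge200p$, Theorem 6.2 holds with $1/\Lambda_p$ in place of $\Gamma(\Lambda)$.

The proofs are in Appendix C.

### 6.2 Discussion

Fix $p$ and $L\ge2(p+1)$. Above the sample threshold of Theorem 5.2, the best single-shot error on $\mathcal D_n(\Lambda,L)$ at confidence $0.9$ is $\Theta(\Gamma(\Lambda)/(n\varepsilon))$. By (1), the best Euclidean slope error is this quantity divided by $\sqrt{\Lambda_p}$.

**Comparison with PROBES.** Suppose that $r<p$ eigenvalues are of constant order and the rest are of order $\kappa$. The table gives the value of $n\varepsilon$ needed for a small constant prediction error, up to logarithms.

| Large eigenvalues $r$ | PROBES | M-PROBES | Lower bound for every single-shot mechanism |
|---|---|---|---|
| $0$ | $\kappa^{-1}$ | $1$ | $1$ |
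| $1$ | $\kappa^{-1}$ | $\kappa^{-1/4}$ | $\kappa^{-1/4}$ |
| $2$ | $\kappa^{-1}$ | $\kappa^{-1/2}$ | $\kappa^{-1/2}$ |
| $3$ | $\kappa^{-1}$ | $\kappa^{-3/4}$ | $\kappa^{-3/4}$ |
| $\ge4$ | $\kappa^{-1}$ | $\kappa^{-1}$ | $\kappa^{-1}$ |

**A transition at five features.** If $\lambda_p\ge\kappa$, then $\Gamma(\Sigma)\le(p/\kappa)^{k/4}$. The spectrum $\Lambda=(1/16,\dots,1/16,2\kappa)$ attains this order. The worst-case sample complexity is therefore

$$\widetilde\Theta\bigl(\kappa^{-\min(p-1,4)/4}/\varepsilon\bigr).$$

For Euclidean slope error, the exponent of $1/\kappa$ increases by $1/2$. Hence the exponent $3/2$ in the sample-size bound of [1, Appendix D] is optimal among single-shot mechanisms on bounded-leverage data exactly when $p\ge5$.

## 7 An Extension to Polynomial Regression

The number four is twice the order of the highest moment in the normal equations. To see this, consider least squares over polynomials of total degree at most $d$. Write $\|f\|_D^2=\frac1n\sum_if(x_i)^2$, and let $f^*$ be the least-squares fit. Define

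$$k_d=\min(4d,\,p-1),\qquad\Gamma_d=\prod_{j\le k_d}(\Lambda_j/\Lambda_p)^{1/4}.$$

Let $\mathcal E_0=\{x:(x-\mu)^\top\Sigma^{-1}(x-\mu)\le1\}$. The class $\mathcal D^d_n(\Lambda,L)$ consists of the datasets in $\mathcal D_n(\Lambda,L)$ that satisfy

$$\sup_{\mathcal E_0}f^2\le L\|f\|_D^2\quad\text{whenever }\deg f\le d. \tag{5}$$

Condition (5) says that the polynomial design is nondegenerate once the features are whitened.

**Theorem 7.1 (Degree $d$).** Fix $p$, $d$ and a sufficiently large $L$, and let constants depend on them. Suppose that $\Lambda_1\le1/32$, $\varepsilon\le1$ and $n\varepsilon\ge C\,\Gamma_d\log^{5/2}(1/\Lambda_p)$.

1. There is an $\varepsilon$-DP Laplace release of a simplex embedding, with a decoder, such that $\|\hat f-f^*\|_D\le C\,\Gamma_d/(n\varepsilon)$ with probability at least $0.9$ on every dataset in $\mathcal D^d_n(\Lambda,L)$.
2. For every single-shot $(\varepsilon,1/n)$-DP mechanism and decoder, some dataset in this class has $\|\hat f-f^*\|_D\ge c\,\Gamma_d/(n\varepsilon)$ with probability at least $1/6$.

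The proof is in Appendix D.

## 8 Conclusion

The cost of conditioning in single-shot private OLS is determined by at most four eigenvalue ratios. Subdividing a simplex embedding attains this cost with one Laplace vector. For fixed dimension and leverage, no other embedding or additive noise improves its order.

Two questions remain open. We have not determined the necessary logarithmic cost of adapting to an unknown spectrum. The upper and lower bounds also differ by a polynomial in $p$ and $L$, which would have to be reduced for practical use.

## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

A cube meets the ellipsoid $\mathcal E$ exactly when its corner lies in $\mathcal E-[0,h)^p$. The expected count is the volume of this set divided by $h^p$.

Enclose $\mathcal E$ in a box with edges $2a_jo_j$, where $O=(o_1,\dots,o_p)$ is orthogonal. The volume of a Minkowski sum of segments in $\mathbb R^p$ is the sum of the absolute determinants of all $p$-element subsets of their edge vectors [21]. The expected count is therefore at most

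$$\sum_{\mathcal J\subseteq\{1,\dots,p\}}\ \prod_{j\in\mathcal J}\frac{2a_j}{h}\sum_{|\mathcal I|=|\mathcal J|}|\det O_{\mathcal I,\mathcal J}|.$$

For fixed $\mathcal J$, the squared minors sum to $1$ by Cauchy–Binet. By Cauchy–Schwarz, the inner sum is at most $p^{|\mathcal J|/2}$. Summing over $\mathcal J$ gives the stated product. ∎

### A.2 Proof of Lemma 4.2

Put $\chi(s)=\int e^{ist}(\nu_1-\nu_0)(dt)$. Taylor's theorem and the matching moments give $|\chi(s)|\le2\min\{1,|s|^{2d}\}$. Since $\ell\le4d$,

$$|\chi(s)|^2\le4|s|^\ell. \tag{6}$$

Let $g_a(a_0)$ be the expression inside the absolute value in the lemma, defined for all $(a_0,a)\in\mathbb R^{1+\ell}$. Let $\hat F(u,\xi)=\int F(u,s)e^{-i\xi s}\,ds$. The Fourier transform of $g_a$ is

$$\hat g_a(\xi)=\chi(\sigma\xi)\,\mathbb E_u\bigl[\hat F(u,\xi)e^{i\xi a^\top u}\bigr].$$

For $\xi\ne0$, Plancherel's identity in $\mathbb R^\ell$ and (6) give

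$$\int|\hat g_a(\xi)|^2da=|\chi(\sigma\xi)|^2\,\frac{(2\pi)^\ell\,\mathbb E_u|\hat F(u,\xi)|^2}{|\xi|^\ell\prod_j2\sigma_j}\le4\pi^\ell\Bigl(\prod_j\frac\sigma{\sigma_j}\Bigr)\mathbb E_u|\hat F(u,\xi)|^2.$$

Integrate over $\xi$ and apply Plancherel's identity in one dimension. Since $\int F(u,s)^2ds\le1$,

$$\iint g_a(a_0)^2\,da_0\,da\le4\pi^\ell\prod_j\frac\sigma{\sigma_j}.$$

The density of $(a_0,a)$ is at most $(5d)^{\ell+1}$, which proves the lemma. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 5.1

By (2), the semi-axes of $\mathcal E(M)$ are at most $\sqrt{2Ls_j}$. The assumption on $\tau$ gives

$$9p^3Ls_{k+1}\le h^2\le288p^3Ls_{k+1}.$$

Let $N$ be the number of cubes read. Lemma 4.1 yields

$$\mathbb EN\le\prod_{j=1}^p\Bigl(1+\frac1p\sqrt{s_j/s_{k+1}}\Bigr)\le3\prod_{j\le k}\sqrt{s_j/s_{k+1}}. \tag{7}$$

For a cube that is read, choose $x_0=c_Q+hu_0\in Q\cap\mathcal E(M)$. Then

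$$U_Q(t,u)=t(1,x_0)+(0,\,h(u-tu_0)),\qquad\|u-tu_0\|\le\sqrt{p+1}\,\|(t,u)\|.$$

By (2),

$$\|M^{-1/2}U_Q\|^2\le\Bigl(\sqrt{2L}+h\sqrt{(p+1)/s_p}\Bigr)^2\le B:=Cp^4L\,\frac{s_{k+1}}{s_p},$$

where $B\ge1$.

Every record lies in a cube that is read, so (3) equals $(G,b)$ in the absence of noise. Given the shift, the errors of different blocks are independent and centred. Each local entry has variance at most $v^2/(\gamma\varepsilon)^2$. Therefore

$$\mathbb E\,\Xi^2\le2(p+1)^2B^2\,\frac{v^2}{\gamma^2\varepsilon^2}\,\mathbb EN.$$

Either $k=4$ or $k+1=p$. In both cases,

$$\Bigl(\frac{s_{k+1}}{s_p}\Bigr)^2\prod_{j\le k}\sqrt{\frac{s_j}{s_{k+1}}}=\Gamma(S)^2.$$

Combining this identity with (7) proves the lemma. ∎

### B.2 Proof of Theorem 5.2

Put $H_t=\bar G+\tau_tI_0$. We maintain the invariant

$$\tfrac12H_t\preceq M_t\preceq2H_t. \tag{8}$$

**Initialisation.** For $x\in[0,1]^p$,

$$\tfrac12w_0^2-p\|w\|^2\le(w_0+w^\top x)^2\le2w_0^2+2p\|w\|^2.$$

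Averaging over the records and adding $\tau_0\|w\|^2=2p\|w\|^2$ proves (8) at $t=0$.

**Each reading is valid.** Assume (8). Then $z_i^\top M_t^{-1}z_i\le2z_i^\top\bar G^{-1}z_i\le2L$, so $\mathcal E(M_t)$ contains the data. The Schur complement $S$ of $M_t$ has eigenvalues

$$\tfrac12(\lambda_j+\tau_t)\le s_j\le2(\lambda_j+\tau_t).$$

Hence $s_j/s_p\le4\lambda_j/\lambda_p$, and so $\Gamma(S)\le4\Gamma(\Sigma)$.

Since $\lambda_1\le\tau_0$, we also have $\tau_J/2\le s_{k+1}\le4\tau_0$. The selected scale thus exists and satisfies $\tau_j/2\le s_{k+1}\le4\tau_j$. The matrix $M_t$ depends only on earlier stacks, so Lemma 5.1 applies conditionally on them.

**Induction.** Suppose that $t<J$ and that the reading has $\Xi\le n/40$. Then

$$\pm(\hat G/n-\bar G)\preceq M_t/40\preceq H_{t+1}/10,\qquad|\hat G_{00}/n-1|\le1/40.$$

It follows that $\frac78H_{t+1}\preceq(\hat G_{00}/n)M_{t+1}\preceq\frac98H_{t+1}$, which implies (8) at $t+1$.

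By Markov's inequality and a union bound, the probability that one of the first $J$ readings fails is at most

$$J\left(\frac{Cp^5Lv\,J^2\,\Gamma(\Sigma)}{n\varepsilon}\right)^2.$$

This is at most $\alpha/2$ when the constant in $A$ is large enough.

**The final solve.** With conditional probability at least $1-\alpha/2$, the last reading has $\Xi\le\zeta n$, where

$$\zeta=\frac{Cp^5Lv\,J\,\Gamma(\Sigma)}{\sqrt\alpha\,n\varepsilon}\le\frac18.$$

Because $\tau_J\le\lambda_p$, we have $\tau_JI_0\preceq\bar G$ and hence $M_J\preceq4\bar G$. Define

$$E=\bar G^{-1/2}(\hat G-G)\bar G^{-1/2}/n,\qquad e=\bar G^{-1/2}(\hat b-b)/n.$$

Then $\|E\|\le4\zeta\le1/2$ and $\|e\|\le2\zeta$, and

$$\bar G^{1/2}(\hat\theta-\theta)=(I+E)^{-1}\bigl(e-E\bar G^{1/2}\theta\bigr). \tag{9}$$

The fitted values are an orthogonal projection of the responses, so $\|\bar G^{1/2}\theta\|\le1$. Thus $\operatorname{err}(\hat\theta)\le12\zeta$, which proves (4).

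When $\Lambda$ is public, (8) at $t=J$ gives $\Lambda_{k+1}/4\le s_{k+1}\le5\Lambda_{k+1}$. Lemma 5.1 then applies with $\tau=2\Lambda_{k+1}$ and $\gamma=1/2$, which removes $J$ from $\zeta$. ∎

## C Proofs for Section 6

### C.1 Proof of Lemma 6.1

Let $R_\emptyset$ and $R_r$ be the laws of $\mathcal M(\emptyset)$ and $\mathcal M(\{r\})$. Take a jointly measurable density of the absolutely continuous part of $R_r$ with respect to $R_\emptyset$. Let $\rho_r$ be this density clipped to $[e^{-\varepsilon},e^\varepsilon]$.

By the two privacy inequalities, the positive and negative parts of $R_r-\rho_rR_\emptyset$ each have mass at most $\delta$. Also $|\rho_r-1|\le2\varepsilon$. For each output $o$, apply the hypothesis to $F(r)=(\rho_r(o)-1)/(2\varepsilon)$, and integrate over $o\sim R_\emptyset$. This gives

$$\mathbb E_V\operatorname{TV}\bigl(\mathbb E_{r\sim P_V^0}R_r,\ \mathbb E_{r\sim P_V^1}R_r\bigr)\le\varepsilon\eta+2\delta.$$

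Now condition on $V$ and change the $m$ draws from $P_V^0$ to $P_V^1$ one at a time. At each change, the other records are independent of the changed record and of $(\omega,Z)$. Adding their embeddings is therefore the same randomised post-processing of the one-record release on both sides, and it cannot increase total variation. Sum over the $m$ changes and average over $V$. ∎

### C.2 Proof of Theorem 6.2

Write $\Gamma=\Gamma(\Lambda)$ and $\sigma_j=\sqrt{\Lambda_j}\le1/4$. Set

$$m=\max\Bigl\{1,\Bigl\lfloor\min\Bigl\{\frac n{100},\frac{\Gamma}{12000\,\varepsilon}\Bigr\}\Bigr\rfloor\Bigr\}.$$

Then $m\le n/100$ and $m/n\ge c\min\{1,\Gamma/(n\varepsilon)\}$.

**Construction.** Draw $V=(a_0,a)$ uniformly from $[-0.1,0.1]^{1+k}$. Map $w\in[-1,1]^p$ to a feature vector by

$$x_j=\tfrac12+\sigma_jw_j\quad(j<p),\qquad x_p=\tfrac12+a_0+\sum_{j\le k}a_j\sigma_jw_j+\sigma_pw_p. \tag{10}$$

Every coordinate is within $0.45$ of $1/2$.

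The background $B_V$ has $n-m$ records, each with $y=(1+w_p)/2$. To choose their $w$-coordinates, take $p$ nonconstant columns of a Sylvester–Hadamard matrix of order $q$, where $p<q\le2p$. Repeat its rows $\lfloor(n-m)/q\rfloor$ times, and give the remaining records $w=0$.

Each of the $m$ additional records has $y=1/2$ and independent coordinates, as follows:

- $w_1,\dots,w_k$ are uniform on $[-1,1]$;
- $w_j=0$ for $k<j<p$;
- $w_p=0$ under $P^0_V$, and $w_p$ is a uniform sign under $P_V^1$.

**Every realisation lies in the class.** Let $W=\sum_i(1,w_i)(1,w_i)^\top$. The background contributes a diagonal matrix with entries in $[n-m-2p,\,n]$. The additional records contribute a positive semidefinite matrix of norm at most $6m$. Hence

$$0.97\,nI\preceq W\preceq1.06\,nI. \tag{11}$$

Leverage is affine invariant, so it is at most $(p+1)/0.97\le L$. By (2), the covariance of $w$ has eigenvalues in $[0.97,1.06]$. The linear part of (10) is $\operatorname{diag}(\sigma_j)$ followed by a shear whose singular values lie in $[0.8,1.2]$. The min–max principle now gives $\lambda_j/\Lambda_j\in[0.62,1.53]$.

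**The slopes are separated.** OLS is affine equivariant, and the fitted coefficient of $w_p$ is $\sigma_p\beta_p$. In $D^0$, every record satisfies $y=(1+w_p)/2$, so $\sigma_p\beta_p=1/2$.

In $D^1$, let $g=\sum w_{ip}(1,w_i)$, with the sum taken over the additional records. Then $g_p=m$ and $\|g\|\le\sqrt6\,m$. By (11), $\|nW^{-1}-I\|\le0.06$. The normal equations give

$$\sigma_p\beta_p=\tfrac12-\tfrac12(W^{-1}g)_p\le\tfrac12-\bigl(1-0.06\sqrt6\bigr)\frac m{2n}\le\tfrac12-0.4\,\frac mn. \tag{12}$$

**The releases are hard to distinguish.** Apply Lemma 4.2 with $d=1$, $\ell=k$, $u_j=\sigma_jw_j$ and $\sigma=\sigma_p$. Test functions are extended by zero outside the unit cube. Since $20(5\pi)^4<1200^2$ and $\prod_{j\le k}\sigma_p/\sigma_j=\Gamma^{-2}$, the hypothesis of Lemma 6.1 holds with $\eta=1200/\Gamma$.

If $\Gamma\ge12000\varepsilon$, the releases have total variation at most $0.1+2m\delta\le0.12$. The two error probabilities of any test then sum to at least $0.88$.

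Otherwise $m=1$, and both datasets are neighbours of $B_V$. Comparing each release with $\mathcal M(B_V)$ shows that the two error probabilities sum to at least $e^{-1}(1-2\delta)>1/3$.

**Conclusion.** Consider the test that compares $\sigma_p\hat\beta_p$ with $\frac12-0.2m/n$. Under one hypothesis it errs with probability greater than $1/6$, and hence it does so on some fixed dataset. Whenever it errs, $\sigma_p|\hat\beta_p-\beta_p|\ge0.2m/n$. Since $\lambda_p\ge\sigma_p^2/2$, the theorem follows. ∎

### C.3 Proof of Proposition 6.3

Use the same background with $V=0$. Let $m$ be the largest even integer at most $\min\{n/100,\,1/(4\Lambda_p\varepsilon)\}$. In $D^0$, place all additional records at $w=0$. In $D^1$, place half at each of $w=(0,\dots,0,\pm1)$. Statements (11) and (12) still hold.

The quadratic Bernstein polynomials have second derivatives $2,-4,2$. Each displaced pair therefore changes the PROBES sum by $8\Lambda_p$ in $\ell_1$-norm. The total change is $4m\Lambda_p\le1/\varepsilon$, so the two Laplace densities are within a factor $e$ of each other. The error probabilities of any test sum to at least $1/e>1/3$, and the last step of §C.2 applies. ∎

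## D Proof of Theorem 7.1

Constants in this appendix may depend on $p$, $d$ and $L$.

### D.1 Upper Bound

Keep stacks $0,\dots,J-1$, with $\kappa=\Lambda_p/2$. Since $\Gamma(\Sigma)\le4\Gamma_d$, the argument of §B.2 gives $\frac12\bar G\preceq M_J\preceq4\bar G$ with probability at least $0.95$. On this event, $\mathcal E(M_J)$ contains the data and lies in the dilation of $\mathcal E_0$ by $\sqrt{8L}$ about its centre.

Replace the last stack by one shifted grid of weight $1/2$ and side $h=\sqrt{\Lambda_{k_d+1}}$. In each cube use the order-$2d$ Bernstein tensor, multiplied by $(y,1-y)$, as in [1, Appendix B]. Read the cubes meeting $\mathcal E(M_J)$. By Lemma 4.1, their expected number is at most

$$C\prod_{j\le k_d}(\Lambda_j/\Lambda_{k_d+1})^{1/2}.$$

Each such cube lies in the dilation of $\mathcal E_0$ by $R=C(\Lambda_{k_d+1}/\Lambda_p)^{1/2}$. Equivalence of norms on polynomials of bounded degree, together with (5), gives $\sup_Q|f|\le CR^d\|f\|_D$ whenever $\deg f\le d$.

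For $f,g$ of degree at most $d$, the sums of $f(x_i)g(x_i)$ and $f(x_i)y_i$ over a cube are linear functions of its block. The recovery weights are twice the local Bernstein coefficients of $fg$ and $f$. They are bounded by $C\sup_Q|fg|$ and $C\sup_Q|f|$, respectively. In a basis orthonormal for $\|\cdot\|_D$, each entry of the summed normal equations therefore has centred error of variance at most

$$\frac C{\varepsilon^2}\Bigl(\frac{\Lambda_{k_d+1}}{\Lambda_p}\Bigr)^{2d}\prod_{j\le k_d}\Bigl(\frac{\Lambda_j}{\Lambda_{k_d+1}}\Bigr)^{1/2}=\frac{C\,\Gamma_d^2}{\varepsilon^2}.$$

Recovery is linear, so the fitted polynomial does not depend on the basis used by the decoder. Markov's inequality and the identity (9) in this orthonormal basis prove part 1.

### D.2 Lower Bound

Use (10) with $k_d$ in place of $k$, with $\sigma_j=\sqrt{2\Lambda_j}\le1/4$, and with $V$ uniform on $[-\frac1{10d},\frac1{10d}]^{1+k_d}$. The features again lie in the unit cube, and the shear has singular values in $[0.8,1.2]$.

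Let $T_j$ be the Chebyshev polynomials. Set $m=\max\{1,\lfloor c_0\Gamma_d/\varepsilon\rfloor\}$ for a small constant $c_0$. The sample-size assumption lets us make $m/n$ smaller than any prescribed constant.

**Construction.** The $n-m$ background records repeat the $p$-fold product grid of the roots of $T_{d+1}$. Fewer than $(d+1)^p$ records are left over, and we place them at $w=0$. Every background record has $y=(1+T_d(w_p))/2$.

The additional records are as in §C.2, with $k_d$ uniform coordinates and $w_p=\cos\vartheta$. Under $P_V^0$, the angle $\vartheta$ is uniform on $\{(2j+1)\pi/(2d):0\le j<2d\}$. Under $P_V^1$, it is uniform on $\{j\pi/d:0\le j<2d\}$.

Both laws give $\mathbb E\,T_l(w_p)=0$ for $1\le l<2d$, so their moments agree through order $2d-1$. Moreover, $T_d(w_p)=0$ under the first law and $T_d(w_p)=\pm1$ under the second.

**Class membership.** The products $\prod_jT_{l_j}(w_j)$ of total degree at most $d$ are orthogonal on the grid, with mean squares in $[2^{-d},1]$. Their empirical Gram matrix $W/n$ is within $Cm/n$ of this diagonal matrix. In particular, the covariance of $w$ is close to $I/2$, which gives the eigenvalue conditions. The leverage bound and (5) are affine invariant, and they hold once $L$ is large enough in terms of $p$ and $d$.

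**Separation.** In $D^0$ the fit is exact, and the coefficient of $T_d(w_p)$ is $1/2$. In $D^1$, the coefficient vector changes by $-W^{-1}g/2$, where $g$ sums $T_d(w_{ip})$ times the vector of basis values over the additional records.

The entry of $g$ at $T_d(w_p)$ is $m$, and $\|g\|\le Cm$. This basis function has mean square $1/2$ on the grid. Its fitted coefficient is therefore

$$\frac12-\frac mn+O\Bigl(\frac{m^2}{n^2}\Bigr)\le\frac12-\frac m{2n}.$$

For any polynomial of total degree at most $d$, this coefficient equals $2^{1-d}\sigma_p^d$ times the coefficient of $x_p^d$. It can thus be computed from $\hat f$ without knowing $V$. Its error is at most $C\|\hat f-f^*\|_D$, because $W/n\succeq cI$.

**Indistinguishability.** Lemma 4.2 with $\ell=k_d$ gives $\eta\le C/\Gamma_d$ in Lemma 6.1. For small $c_0$, the two cases of §C.2 show that the error probabilities of any test sum to more than $1/3$. Thresholding the coefficient above at $\frac12-\frac m{4n}$ proves part 2. ∎
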